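\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,hyperref}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\cK}{\mathcal K}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\title{On the Least Order of a Stabilizing Controller\\ for Large Randomly Perturbed Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study how many controller states are needed to stabilize a plant with $n\to\infty$ states and fixed numbers $m$ and $p$ of inputs and outputs. The plant matrices are bounded and carry a Gaussian perturbation of at least inverse polynomial size. The poles equidistribute, at a mild rate, according to a bounded planar density $\sigma$. We define a number $\alpha(\sigma)\in[0,1]$ by an extremal problem for logarithmic potentials and prove that, with probability tending to one, every stabilizing controller has order at least $(\alpha(\sigma)-o(1))n/(m+p-1)$. This bound is attained up to $o(n)$ if the plant has one input or one output, and for all $m,p$ if $\alpha(\sigma)=1$. In the remaining cases it is attained up to a factor smaller than two. For a shifted Gaussian state matrix with $n_u$ unstable eigenvalues we find $\alpha(\sigma)n=\min\{n,2n_u\}+o(n)$. In particular, stabilizing a centered Gaussian plant takes asymptotically as many controller states as assigning all of its poles.
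\end{abstract}

\section{Introduction}\label{sec:intro}
Static output feedback stabilization is the first case of a broader question: what is the least order $q^*$ of a controller that stabilizes a given linear plant? Barkai and Shames~\cite{BS:26} proved that deciding whether $q^*=0$ is NP-hard, already for plants with one input and many outputs. Other hardness proofs appear in~\cite{Lof:26,ACNT:26}, and completeness for the existential theory of the reals is proved in~\cite{Liu:26}. These results concern specially built plants, and leave open what $q^*$ is for an ordinary one. The classical bounds come from pole placement. For a generic plant with $n$ states, $m$ inputs and $p$ outputs, order about $n/\max\{m,p\}$ suffices to assign all poles~\cite{BP:70}. For fixed $m,p$, the order needed for that task is $n/(m+p-1)+O(1)$~\cite{WH:78,RW:96}. The known obstructions to generic stabilization, such as~\cite{BA:84,Hao:26}, exhibit an open set of plants that cannot be stabilized, but do not say whether that set is typical. One may hope that stabilization is usually much cheaper than pole placement, since only the unstable poles have to move. The difficulty is that feedback also disturbs the stable modes, an effect known as spillover~\cite{Bal:78}.

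We answer this question for large plants whose poles fill a planar region with density $\sigma$, in the setting of smoothed analysis~\cite{ST:04}. The precise hypotheses are in Assumption~\ref{ass:plant}. For fixed $m,p$ we prove that, with probability tending to one,
\[
\frac{\alpha(\sigma)}{m+p-1}-o(1)\ \le\ \frac{q^*}{n}\ \le\
\min\Bigl\{\frac{\alpha(\sigma)}{\max\{m,p\}},\ \frac1{m+p-1}\Bigr\}+o(1).
\]
The number $\alpha(\sigma)$ depends on the spectrum alone, and measures the fraction of the modes that have to be relocated. The two bounds agree if $\min\{m,p\}=1$ or $\alpha(\sigma)=1$. For the shifted Gaussian matrices used by May~\cite{May:72} to model large interconnected systems, the modes to be relocated are the unstable ones and those in the mirror image of the unstable region. A single-input single-output plant of this kind with $n_u$ unstable poles therefore has $q^*=\min\{n,2n_u\}+o(n)$.

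The proof takes from~\cite{BS:26} the idea of analyzing a coupled loop by counting poles one frequency region at a time. There the regions are separated by the design of the plant. Here the modes are densely packed, and it is the controller that we cut into pieces. A stable closed loop forces a version of the return difference to be exponentially small on a large set. On every part of that set, a volume estimate shows that the controller needs one pole for every $m+p-1$ plant poles. Potential theory then gives the lower bound. For the upper bound, a nearly optimal measure in the extremal problem tells us where to put the closed-loop poles, and the controller is found by linear interpolation.

Section~\ref{sec:prob} introduces the plants and the number $\alpha(\sigma)$. Sections~\ref{sec:blocks} and~\ref{sec:local} establish the local pole count, and Section~\ref{sec:order} proves the two bounds. Two probabilistic estimates are proved in the appendices.

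\begin{remark}[Novelty]
We know of no published result that determines the least order of a stabilizing dynamic controller for a random plant. Several tools are borrowed. Logarithmic potentials are standard in rational approximation~\cite{GR:89}, and the sweeping step in Proposition~\ref{prop:nec} is partial balayage~\cite{GS:94}. The relocated set resembles the forbidden region for zeros of Gaussian entire functions~\cite{GN:19}. The cancellation of Vandermonde factors in Appendix~\ref{app:res} is similar to that in~\cite{And:91}.
\end{remark}

\section{Problem statement and the relocation mass}\label{sec:prob}
Let $\C_+$ and $\C_-$ be the open right and left half-planes, $\hat\C$ the Riemann sphere, and $D(z,r)$ an open disk. Put $z^*=-\bar z$. \emph{Symmetric} means invariant under complex conjugation. A measure $\nu$ has total mass $\abs\nu$ and restriction $\nu_S$ to a set $S$. The integers $m,p\ge1$ are fixed, and
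\[
\kappa\coloneqq m+p-1.
\]
An event holds \emph{with high probability} if its probability tends to one as $n\to\infty$. All estimates are meant for large $n$.

\begin{definition}[Least stabilizing order]
For real $A,B,C$ of sizes $n\times n$, $n\times m$, $p\times n$, let $q^*$ be the least $q$ for which there are real $A_K,B_K,C_K,D_K$, with $A_K$ of size $q\times q$, such that
\[
\begin{bmatrix}A+BD_KC&BC_K\\B_KC&A_K\end{bmatrix}
\]
is Hurwitz stable. We write $\chi$ for the characteristic polynomial of this matrix, $P(z)=C(zI-A)^{-1}B$, and $K(z)=D_K+C_K(zI-A_K)^{-1}B_K$.
\end{definition}

Let $\Lambda=\{\lambda_1,\dots,\lambda_n\}$ be the spectrum of $A$, let $\pi_A$ be its characteristic polynomial, and put $\sigma_n=\frac1n\sum_i\delta_{\lambda_i}$.

\begin{assumption}\label{ass:plant}
The plants, indexed by $n$, satisfy the following.
\begin{enumerate}[label=(A\arabic*)]
\item $(A,B,C)=(A^\circ,B^\circ,C^\circ)+\gamma(G_A,G_B,G_C)$. The matrices $A^\circ,B^\circ,C^\circ$ are real and deterministic with spectral norm at most $1$. The entries of $G_A,G_B,G_C$ are independent $\mathcal N(0,1/n)$ variables, and $n^{-c_0}\le\gamma\le1$ for a constant $c_0$.
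\item There is a probability measure $\sigma$ with bounded density on $\C$ such that, with high probability,
\begin{equation}\label{eq:disc}
\abs{\sigma_n(D)-\sigma(D)}\le(\log n)^{-9}\quad\text{for every disk }D.
\end{equation}
\end{enumerate}
\end{assumption}

For $A^\circ=-\beta I$ with $\abs\beta\le1$ and $\gamma=1$, condition (A2) holds with $\sigma$ uniform on $D(-\beta,1)$, because the discrepancy over disks is at most $n^{-1/3}$ with high probability~\cite[Thm.~6]{GJ:18}. Every symmetric bounded density on the unit disk also occurs, with a suitable normal $A^\circ$ and $\gamma=n^{-2}$.

Let $v_i$ be unit right eigenvectors of $A$, and $w_i$ the rows of $[v_1\cdots v_n]^{-1}$. By~\cite[Thms.~1.6 and~1.7G]{BGKS:20} and the usual norm bounds for Gaussian matrices, there is a constant $c$ such that, with high probability,
\begin{equation}\label{eq:regular}
\norm A,\norm B,\norm C\le4,\qquad \min_{i\ne l}\abs{\lambda_i-\lambda_l}\ge n^{-c},\qquad \max_i\norm{w_i}\le n^c.
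\end{equation}
We call a plant \emph{regular} if it satisfies \eqref{eq:disc} and \eqref{eq:regular}. Then $\norm{P(z)}\le n^{O(1)}/\dist(z,\Lambda)$. The measure $\sigma$ is symmetric and is supported in $\mathbb D\coloneqq\{\abs z\le4\}$.

\subsection{The relocation mass}
For a finite positive measure $\nu$ on $\hat\C$, set
\[
U_\nu(z)\coloneqq\int\log\frac{\abs{z-\zeta}}{\max\{1,\abs\zeta/4\}}\,d\nu(\zeta),
\]
where the integrand is $\log4$ at $\zeta=\infty$. This function is subharmonic, $\Delta U_\nu=2\pi\nu$ on $\C$, and $U_\nu(z)\le\abs\nu\log(\abs z+4)$. It is continuous if $\nu\le\sigma$. The integrand depends continuously on $\zeta\in\hat\C$ as an element of $L^1_{\rm loc}(\C)$. Hence weak convergence of measures on $\hat\C$ implies convergence of their potentials in $L^1_{\rm loc}$.

\begin{definition}[Relocation mass]\label{def:alpha}
Let $\mathcal M$ be the set of symmetric probability measures on $\overline{\C_-}\cup\{\infty\}$. For $\mu\in\mathcal M$, let $E(\mu)$ be the set on which $U_\mu-U_\sigma$ attains its supremum over $\C$. The relocation mass of $\sigma$ is
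\[
\alpha(\sigma)\coloneqq1-\sup_{\mu\in\mathcal M}\sigma(E(\mu)).
\]
\end{definition}

One may think of $\mu$ as a distribution of closed-loop poles, and of $E(\mu)$ as the region whose modes stay in place. The next lemma supports this reading.

\begin{lemma}[Contact sets]\label{lem:contact}
If $\mu,\tau$ are finite positive measures and $U_\mu-U_\sigma-U_\tau$ is almost everywhere constant on a Borel set $E$, then $\sigma_E\le\mu$.
\end{lemma}
\begin{proof}
If the Laplacian of an $L^1_{\rm loc}$ function is a locally finite measure, its absolutely continuous part vanishes almost everywhere on each level set~\cite[Thm.~1.1]{APR:20}. So on $E$ the density of $\mu$ equals that of $\sigma+\tau$.
\end{proof}

\begin{proposition}[Mirror bound]\label{prop:mirror}
Let $\sigma_+=\sigma_{\C_+}$, let $\sigma_-$ be the image of $\sigma_{\C_-}$ under $z\mapsto z^*$, and let $\omega$ be the measure whose density is the minimum of their densities.
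\begin{enumerate}[label=(\roman*)]
\item $\alpha(\sigma)\ge\sigma(\C_+)+\abs\omega$. In particular, $\alpha(\sigma)=1$ if $\sigma_+\ge\sigma_-$.
\item If $\sigma$ is uniform on $D(-\beta,1)$ with $\abs\beta\le1$, then $\alpha(\sigma)=\min\{1,2\sigma(\C_+)\}$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Let $\mu\in\mathcal M$, $E=E(\mu)$ and $\Omega=\C\setminus E$. By Lemma~\ref{lem:contact}, $\mu'=\mu-\sigma_E$ is positive and $\sigma(E\cap\C_+)=0$. It therefore suffices to show that $\sigma_-(\Omega^*)\ge\abs\omega$.

Let $g(z,\zeta)=\log(\abs{z^*-\zeta}/\abs{z-\zeta})$ be the Green function of $\C_+$, and put $G[\nu]=\int g(\cdot,\zeta)\,d\nu(\zeta)$. Take $z\in E^*\cap\C_+$. The function $U_{\mu'}-U_{\sigma_\Omega}=U_\mu-U_\sigma$ is maximal at $z^*$, while $U_{\mu'}(z)\ge U_{\mu'}(z^*)$. Hence
\[
0\le U_{\sigma_\Omega}(z)-U_{\sigma_\Omega}(z^*)=G[(\sigma_-)_{\Omega^*}](z)-G[\sigma_+](z).
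\]
Put $\nu=(\sigma_--\omega)_{\Omega^*}\ge0$, and let $\cK\subset E^*\cap\C_+$ be compact. Since $\sigma_+\ge\omega$, we get $G[\nu]\ge G[\omega_\cK]$ on $\cK$. The function $G[\omega_\cK]$ is continuous, is harmonic off $\cK$, and vanishes on the imaginary axis and at infinity. The minimum principle extends the inequality to all of $\C_+$.

Choose $a>0$ so small that the disk $\{g(\cdot,1)>a\}$ contains $\cK$. Integrate the inequality against the harmonic measure of this disk at the point $1$. The integral of $g(\cdot,\zeta)$ is $\min\{g(1,\zeta),a\}$, so $\abs\nu\ge\omega(\cK)$. Taking the supremum over $\cK$ gives $\sigma_-(\Omega^*)=\abs\nu+\omega(\Omega^*)\ge\abs\omega$.

(ii) For $\beta\le0$ we have $\sigma_+\ge\sigma_-$, and for $\beta=1$ we may take $\mu=\sigma$. For $0<\beta<1$ we have $\omega=\sigma_+$, so (i) gives the lower bound. For the upper bound, put $\phi(r)=(r^2-1)/2-\log r$ for $r\le1$ and $\phi(r)=0$ for $r\ge1$. This function is $C^1$, nonnegative and nonincreasing. Let
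\[
v(z)=\phi\bigl(\max\{\abs{z+\beta},\abs{z-\beta}\}\bigr).
\]
Then $v$ vanishes outside the lens $L=D(-\beta,1)\cap D(\beta,1)$. Moreover $\Delta v=2\pi(\sigma_L-\mu')$, where $\mu'$ is the positive measure on the imaginary axis given by the jump of the normal derivative. Since $v$ has compact support, $\abs{\mu'}=\sigma(L)$ and $v=U_{\sigma_L}-U_{\mu'}$. Thus $\mu=\mu'+\sigma-\sigma_L$ lies in $\mathcal M$ and $U_\mu-U_\sigma=-v$. It follows that $\alpha(\sigma)\le\sigma(L)=2\sigma(\C_+)$.
\end{proof}

\section{Tame controllers and test controllers}\label{sec:blocks}
No bound is imposed on a stabilizing controller, while a volume argument needs a bounded parameter set. We first show that polynomial bounds may be assumed. We then limit the number of poles near which a bounded controller can make the return difference small. Transposing the plant preserves $q^*$ and Assumption~\ref{ass:plant}, so from now on $m\le p$.

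\subsection{Tame controllers}
Split the output as $y=(y_1,y_2)$ with $y_1\in\R^m$, and split $C$, $P$ and $K=[K_1,K_2]$ accordingly. If $K_1(\infty)$ is invertible, the controller can be written, with the same state, as
\[
y_1+X_1u+X_2y_2=0,\qquad X=[X_1,X_2]\coloneqq K_1^{-1}[-I,K_2].
\]
The realizations of $K$ and $X$ determine each other rationally. Let $\pi_X$ be the characteristic polynomial of the state matrix of $X$. We call its roots $\xi_1,\dots,\xi_q$ the \emph{controller poles}. Since $P_1+X_1+X_2P_2=-K_1^{-1}(I-KP)$, we have
\begin{equation}\label{eq:f}
f\coloneqq\det(P_1+X_1+X_2P_2)=\frac{(-1)^m}{\det K_1(\infty)}\,\frac{\chi}{\pi_A\pi_X}.
\end{equation}

\begin{definition}[Tame controller]
Put $c_1=c_0+4$ and $d_j=\min_{l\ne j}\abs{\xi_j-\xi_l}$. A controller is tame if the $\xi_j$ are distinct and
\[
X(z)=X(\infty)+\sum_j\frac{R_j}{z-\xi_j},\qquad
\norm{X(\infty)}\le n^{c_1},\qquad \norm{R_j}\le n^{c_1}\min\{\abs{\xi_j},d_j\}.
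\]
\end{definition}
The matrices $R_j$ have rank at most one, and each term satisfies
\begin{equation}\label{eq:term}
\norm{R_j}/\abs{z-\xi_j}\le n^{c_1}\bigl(1+\abs z/\abs{z-\xi_j}\bigr).
\end{equation}

\begin{proposition}[A priori controller bound]\label{prop:tame}
For $1\le q\le n$,
\[
\Pr(q^*\le q)\le2\Pr(\text{there is a tame stabilizing controller of order }q)+o(1).
\]
\end{proposition}
\begin{proof}
Let $\Xi\in\R^{p\times m}$ have blocks $\Xi_1$, formed by its first $m$ rows, and $\Xi_2$. The substitution $(u,y_2)\mapsto(u,y_2)+\Xi y_1$ does not change the closed-loop matrix. It replaces $(A,C_2)$ by $(A-B\Xi_1C_1,\,C_2+\Xi_2C_1)$, and $X$ by $X^\Xi=(I-X\Xi)^{-1}X$.

Draw the entries of $\Xi$ independently and uniformly from $[-n^{-c_0-1},n^{-c_0-1}]$. Given $\Xi,B,C_1$ with $\norm B,\norm{C_1}\le4$, the substitution translates the Gaussian vector $(A,C_2)$ by $O(n^{-1/2})$ standard deviations. The law of the plant therefore changes by $o(1)$ in total variation. It remains to show that, for each plant with $q^*\le q$, the transformed plant has a tame stabilizing controller of order $q$ with probability at least $1/2$.

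Add stable states to a stabilizing controller until its order is $q$. Perturb it so that $K_1(\infty)$ is invertible and every entry of $X$ has degree exactly $q$. The same then holds for $X^\Xi$ for almost every $\Xi$. Fix indices $a,b$, and fix all entries of $\Xi$ except $\Xi_{ba}$. The rank-one update formula gives
\[
1/X^\Xi_{ab}=\varphi-\Xi_{ba}
\]
for a fixed rational function $\varphi$ of degree $q$. Its critical values, together with $\varphi(0)$ and $\varphi(\infty)$, number at most $2q$. With probability $1-O(1/n)$, all of them are at distance at least $r=n^{-c_0-3}$ from $\Xi_{ba}$.

In that case $X^\Xi_{ab}$ has $q$ simple poles $\xi_j$, and $\abs{X^\Xi_{ab}(\infty)}\le1/r$. The branch of the inverse of $1/X^\Xi_{ab}$ that sends $0$ to $\xi_j$ is univalent on $D(0,r)$. Its derivative at $0$ is $(R_j)_{ab}$, and it omits $0$, $\infty$ and every other $\xi_l$. Koebe's one-quarter theorem gives $\abs{(R_j)_{ab}}\le(4/r)\min\{\abs{\xi_j},d_j\}$. A union bound over $a,b$ completes the proof.
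\end{proof}

\subsection{Test controllers and quiet poles}
Let $1/\eta\ge5$ be an integer. We use the finitely many pairs of scales
\begin{equation}\label{eq:scales}
(s,t)=(s_l,s_{l+1}),\qquad s_l=\exp(-\eta^{-l}\log^2n),\qquad 0\le l<1/\eta.
\end{equation}
Thus $s=t^\eta$, the number $1/s$ exceeds every fixed power of $n$, and $\log(1/t)=O(\log^2n)$.

\begin{definition}[Test controller]
A test controller with $k\le2n$ poles is a function
\[
\tilde X(z)=[tI,0]+\sum_{j=1}^k\frac{h_jg_j}{z-\xi_j},
\]
whose terms come in conjugate pairs, where $\abs{\xi_j}\le5$, the columns $h_j\in\C^m$ have $\norm{h_j}_\infty=1$, and the rows $g_j\in\C^p$ have $\norm{g_j}_\infty\le n^{c_1+2}$. Repeated poles are allowed. Put $\tilde f=\det(P_1+\tilde X_1+\tilde X_2P_2)$.

A \emph{clear circle} about a plant or controller pole is centered there, has radius at most $s/2$, and stays at distance at least $s^2$ from all $\lambda_i$ and $\xi_j$. A pole is \emph{quiet} if $\abs{\tilde f}\le ts^{-5m}$ on some clear circle about it. For a controller pole we also require that this circle enclose no other $\xi_j$.
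\end{definition}
Every pole has a clear circle, since each of the $O(n)$ poles excludes an interval of radii of length $2s^2$.

The next lemma says that the residues of a determinant behave like independent coordinates. A conjugate-symmetric vector indexed by the eigenvalues of a real $N\times N$ matrix is identified with a point of $\R^N$ by taking real and imaginary parts.

\begin{lemma}[Residues of a determinant]\label{lem:res}
Fix $c$, and let $t$ be as in \eqref{eq:scales} and $n\le N\le3n$. Let $\hat A\in\R^{N\times N}$ have norm at most $n^c$ and eigenvalues at mutual distances at least $t^2$. For $\hat B\in\R^{N\times m}$ and $\hat C\in\R^{m\times N}$, let $\rho$ be the vector of residues of $\det(tI+\hat C(zI-\hat A)^{-1}\hat B)$. Then, for every measurable $S\subset\R^N$,
\[
\vol\{(\hat B,\hat C):\text{all entries have modulus at most }n^c,\ \rho\in S\}\le n^{O(n)}\vol(S)+e^{-n^3}.
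\]
\end{lemma}
The proof is in Appendix~\ref{app:res}. Each controller pole brings $m+p$ parameters, and each quiet pole of either kind uses up one. This is the source of the constant $\kappa$.

\begin{proposition}[Counting quiet poles]\label{prop:count}
There is a constant $C_0=C_0(m,p)$ such that, for each $\eta$, the following holds with high probability. For all scales \eqref{eq:scales} and every test controller with $k$ poles, if at least $n_0$ plant poles and at least $q_0$ controller poles are quiet, then
\begin{equation}\label{eq:count}
n_0\le\kappa q_0+C_0(k-q_0)+C_0\eta n.
\end{equation}
\end{proposition}
\begin{proof}
We shall take $C_0\ge\kappa$, so we may let $n_0,q_0$ be the exact numbers of quiet poles. Fix $s,t,k,n_0,q_0$. The constants $L,L',L''$ below depend only on $m,p$.

Let $\theta$ list $(\xi_j,h_j,g_j)$ for one term of each conjugate pair. We let it range over the set where $\abs{\xi_j}\le6$ and all entries of $h_j,g_j$ have modulus at most $2n^{c_1+2}$. Write $\rho(\cdot)$ for the residues of the corresponding $\tilde f$. Call $\theta$ \emph{exceptional} if the $n+k$ poles are at mutual distances at least $t^2$ and
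\begin{equation}\label{eq:exc}
\Bigl|\rho(\lambda_i)+\sum_{j\in J_i}\rho(\xi_j)\Bigr|\le
\begin{cases}ts^{-L},&i\in Q,\\ s^{-L},&i\notin Q,\end{cases}
\qquad
\abs{\rho(\xi_j)}\dist(\xi_j,\Lambda)\le
\begin{cases}ts^{-L},&j\in Q',\\ t^{-L},&j\notin Q',\end{cases}
\end{equation}
for some sets $Q,Q'$ of sizes $n_0,q_0$ and some disjoint sets $J_i$, all compatible with conjugation. Let $Z$ be the volume of the exceptional parameters if the plant is regular, and let $Z=0$ otherwise.

\emph{Lower bound.} Suppose that a regular plant has a test controller with the given counts. Move the $\xi_j$ by at most $t$, one pair at a time, so that all poles are at mutual distances at least $t^2$. Area at least $t^2$ is available for each pair. Replace $(h_j,g_j)$ by $(x(h_j+e),(g_j+e')/x)$. Here $x\in\C$ has $1\le\abs x\le2$, the entries of $e,e'$ have modulus at most $t$, and $e$ vanishes at one largest coordinate of $h_j$. The resulting parameters fill a set of volume at least $2^{-O(n)}t^{(m+p)k}$.

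We claim that they are all exceptional. Before the perturbation, choose symmetrically a clear circle about each plant pole and each quiet controller pole, using the circle from the definition at every quiet pole. On these circles $\abs{\tilde f}\le s^{-O(1)}$, and the perturbation changes $\tilde f$ by at most $ts^{-O(1)}$, with exponents depending only on $m$. Integrating $\tilde f$ over the circle about $\lambda_i$ gives the first bound in \eqref{eq:exc}, with $J_i$ indexing the enclosed controller poles. For a quiet $\xi_j$, integrate $(z-\lambda)\tilde f(z)$, where $\lambda$ is the plant pole nearest to $\xi_j$. By \eqref{eq:regular}, no other plant pole is enclosed. For any other $\xi_j$, integrate $\tilde f$ over the circle of radius $t^2/2$ about it. This proves the claim, so
\begin{equation}\label{eq:Zlow}
Z\ge2^{-O(n)}t^{(m+p)k}.
\end{equation}

\emph{Upper bound.} Take the real modal realization $\tilde X=[tI,0]+H(zI-M)^{-1}[G_1,G_2]$. Up to constant factors, the entries of $H$ and of $[G_1,G_2]$ are the real and imaginary parts of the $h_j$ and of the $g_j$. Then $\tilde f=\det(tI+\hat C(zI-\hat A)^{-1}\hat B)$, where
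\[
\hat A=\begin{bmatrix}A&0\\G_2C_2&M\end{bmatrix},\qquad
\hat B=\begin{bmatrix}B\\G_1\end{bmatrix},\qquad \hat C=[C_1,\ H].
\]
Fix $A,C_2,M,G_2$. The density of $(B,C_1)$ is at most $n^{O(n)}$, so Lemma~\ref{lem:res} bounds the integral over $(\hat B,\hat C)$. There are $n^{O(n)}$ choices of $Q,Q',J_i$, and for each choice the linear forms in \eqref{eq:exc} are triangular in $\rho$. Hence the residue vectors allowed by \eqref{eq:exc} have volume at most
\[
n^{O(n)}s^{-3Ln}\,t^{\,n_0+q_0-L(k-q_0)}\prod_{j=1}^k\dist(\xi_j,\Lambda)^{-1}.
\]
For each conjugate pair, the integral of $\dist(\xi,\Lambda)^{-2}$ over the allowed $\xi$ is $O(n\log(1/t))$. Since $n^{O(n)}\le s^{-n}$, we obtain
\[
\mathbb EZ\le s^{-L'n}\,t^{\,n_0+q_0-L(k-q_0)}+e^{-n^3/2}.
\]
By Markov's inequality, \eqref{eq:Zlow} has probability at most $t^{\,n_0-\kappa q_0-L''(k-q_0)-L''\eta n}+e^{-n^2}$. If \eqref{eq:count} fails with $C_0=L''+\kappa$, this is at most $s^n+e^{-n^2}$. A union bound over the $O(n^3)$ choices of scales and counts finishes the proof.
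\end{proof}

\section{Localization and local pole counts}\label{sec:local}
Proposition~\ref{prop:count} counts all poles of a test controller. To count only those in a prescribed region, we keep the poles that lie in a family of small disks and replace the others by $o(n)$ auxiliary poles.

For a tame controller, let $\tau_n$ and $\mu_n$ be the counting measures of the roots of $\pi_X$ and $\chi$, divided by $n$. Put $u_n=\frac1n\log\abs f$.

\begin{theorem}[Region-by-region pole count]\label{thm:local}
Consider a sequence of regular plants with $n\to\infty$, each with a tame controller of order at most $n$. Suppose that, for each $\eta$, the conclusion of Proposition~\ref{prop:count} holds for all large $n$. Then along a subsequence $\tau_n\to\tau$ and $\mu_n\to\mu$ weakly on $\hat\C$, and $u_n\to u$ locally in measure, where:
\begin{enumerate}[label=(\alph*)]
\item either $u\equiv-\infty$, or $u=c+U_\mu-U_\sigma-U_\tau\le0$ almost everywhere for a real constant $c$;
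\item $\kappa\tau\ge\sigma_\Omega$, where $\Omega=\{u<0\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Pass to a subsequence along which the measures converge. By \eqref{eq:f}, $u_n$ differs by a constant from $U_{\mu_n}-U_{\sigma_n}-U_{\tau_n}$, which converges in $L^1_{\rm loc}$. We may assume that the constants converge in $[-\infty,\infty]$. On a bounded set, \eqref{eq:term} gives $\abs f\le n^{O(1)}$ at distance at least $1/n$ from the poles, and the excluded area is $O(1/n)$. This proves (a).

(b) By symmetry and inner regularity, it suffices to prove $\sigma(\cK)\le\kappa\tau(\cK)$ for each $\delta>0$ and each compact set $\cK\subset\mathbb D\cap\{\operatorname{Im}z>0\}\cap\{u\le-3\delta\}$. Fix $\eta$ and put $\ell=(\log n)^{-4}$. By the pigeonhole principle, there are scales \eqref{eq:scales} such that at most $\eta n$ controller poles have $t\le d_j<s$.

\emph{Disks on which $f$ is small.} Let $W(z)=\sum_\zeta\abs{z-\zeta}^{-1}$, summed over the roots of $\chi\pi_A\pi_X$, and set
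\[
\cK_n=\{z\in\cK:\ u_n(z)\le-2\delta,\ W(z)\le n\log n\}.
\]
Since $\int_\cK W=O(n)$, the area of $\cK\setminus\cK_n$ tends to zero. Let $z\in\cK_n$, and let $z'\in D(z,\ell)$ be at distance at least $s^2$ from all poles. Expand $\log\abs{f(z')/f(z)}$ using \eqref{eq:f}. A root $\zeta$ of $\chi$ contributes at most $\ell/\abs{z-\zeta}$. A pole $\zeta$ contributes at most $2\ell/\abs{z-\zeta}$ if $\abs{z-\zeta}\ge2\ell$, and at most $2\log(1/s)$ otherwise. The total is at most $4\ell W(z)\log(1/s)=o(n)$. Therefore
\begin{equation}\label{eq:small}
\abs{f(z')}\le e^{-\delta n}.
\end{equation}

\emph{The test controller.} Take any translate of the square lattice of spacing $3\ell$. Its points in $\cK_n$, and their conjugates, will be called centers. The disks of radius $\ell$ about the centers are disjoint. Write
\[
X=[tI,0]+X_{\rm keep}+X_{\rm drop}+X_{\rm far}.
\]
Here $X_{\rm keep}$ and $X_{\rm drop}$ collect the terms with poles in these disks that have $d_j\ge t$ and $d_j<t$, respectively. By tameness, $\norm{X_{\rm drop}}\le n^{O(1)}t/s^2$ at distance at least $s^2$ from the poles. By \eqref{eq:term}, $X_{\rm far}$ is holomorphic and bounded by $n^{c_1+2}$ on the disks of radius $(1-\eta)\ell$.

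On the disks of radius $(1-3\eta)\ell$, the function $X_{\rm far}$ is the sum of its Cauchy integrals over all the circles of radius $(1-2\eta)\ell$ about the centers. Replace each integral by the trapezoidal rule with $\lceil\log^3n\rceil$ nodes. The integrands are holomorphic and polynomially bounded on annuli of relative width proportional to $\eta$. The error is therefore at most $n^{O(1)}\exp(-c'\eta\log^3n)\le t$, with $c'>0$ absolute~\cite[Sec.~2]{TW:14}. Split the residue at each node into its $m$ rows. Adding $[tI,0]+X_{\rm keep}$ gives a test controller $\tilde X$ with $O(\ell^{-2}\log^3n)=o(n)$ auxiliary poles.

Let $n_0$ count the plant poles in the disks of radius $(1-4\eta)\ell$. Let $q_0$ count the controller poles in those disks with $d_j\ge s$. About each of these poles take a circle that is clear for the original poles; it is also clear for $\tilde X$. On it we have \eqref{eq:small} and $\abs{f-\tilde f}\le n^{O(1)}ts^{-4m}$, so the pole is quiet. If $q_1$ counts the poles of $X$ in the annuli between the radii $(1-4\eta)\ell$ and $\ell$, then $k-q_0\le q_1+\eta n+o(n)$. Proposition~\ref{prop:count} gives
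\begin{equation}\label{eq:lattice}
n_0\le\kappa q_0+C_0q_1+3C_0\eta n.
\end{equation}

\emph{Averaging.} Average \eqref{eq:lattice} over all translates of the lattice and divide by $2\pi n/9$. The left side becomes
\[
\frac1{\pi\ell^2}\int_{\cK_n}\sigma_n\bigl(D(z,(1-4\eta)\ell)\bigr)\,d^2z,
\]
which tends to $(1-4\eta)^2\sigma(\cK)$ by \eqref{eq:disc} and Lebesgue differentiation. The term $q_0$ becomes at most $\tau_n\{z:\dist(z,\cK)\le\ell\}$, whose upper limit is at most $\tau(\cK)$. The term $q_1$ becomes at most $8\eta$. Hence $(1-4\eta)^2\sigma(\cK)\le\kappa\tau(\cK)+O(\eta)$, and we let $\eta\to0$.
\end{proof}

\section{The least order}\label{sec:order}
\subsection{Construction for one input}
Let $m=1$, so that $P(z)=\sum_ir_i/(z-\lambda_i)$ with $r_i=(Cv_i)(w_iB)\in\C^p$. For a set $S$ of indices put $\pi_S=\prod_{i\in S}(z-\lambda_i)$. We say that $S$ has \emph{limit} $\nu$ if $\frac1n\sum_{i\in S}\delta_{\lambda_i}\to\nu$ weakly. In this subsection we condition on an arbitrary sequence of matrices $A$ satisfying \eqref{eq:disc} and the conditions on $A$ in \eqref{eq:regular}. This is enough to prove statements that hold with high probability. The following lemma is proved in Appendix~\ref{app:interp}.

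\begin{lemma}[Products and interpolation]\label{lem:interp}
Let $I$ be a symmetric set of indices that depends only on $A$ and has limit $\nu$.
\begin{enumerate}[label=(\alph*)]
\item Uniformly in $l\le n$, we have $\prod_{i\in I\setminus\{l\}}\abs{\lambda_l-\lambda_i}=\exp(nU_\nu(\lambda_l)+o(n))$.
\item Put $\Gamma_l=\exp(nU_\nu(\lambda_l)/p)$. With high probability there is a real-linear map from conjugate-symmetric data $(g_i)_{i\in I}$ to vectors $\psi\in\R[z]^p$ of degree at most $n\abs\nu/p+o(n)$ such that
\[
r_i^{\mathsf T}\psi(\lambda_i)=\Gamma_ig_i\quad(i\in I),\qquad
\norm{\psi(\lambda_l)}\le e^{o(n)}\Gamma_l\norm g_\infty\quad(l\le n).
\]
\end{enumerate}
\end{lemma}

\begin{proposition}[Sufficiency]\label{prop:suff}
Let Assumption~\ref{ass:plant} hold with $m=1$, and let $\epsilon>0$. With high probability, $q^*\le(\alpha(\sigma)/p+\epsilon)n$.
\end{proposition}
\begin{proof}
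Fix a small $\eta>0$. Choose $\mu\in\mathcal M$ such that $E=E(\mu)$ and $\Omega=\C\setminus E$ satisfy $\sigma(\Omega)\le\alpha(\sigma)+\eta$. By Lemma~\ref{lem:contact}, $\mu'=\mu-\sigma_E$ is positive with mass $\sigma(\Omega)$, and $\sigma_E$ is carried by $\C_-$. For a suitable constant $c$, the function $u=c+U_{\mu'}-U_{\sigma_\Omega}$ vanishes on $E$ and is negative on $\Omega$.

\emph{Opening a gap.} Choose a smooth symmetric function $0\le w\le1$ with compact support in $\C_-$ and $\sigma(E\cap\{w<1\})\le\eta$. Choose $\delta>0$ such that $\delta\int\abs{\Delta w}\le\eta$ and $\sigma\{-\delta<u<0\}\le\eta$. Let $\vartheta$ be a smooth symmetric probability density supported in $D(-2r,r)$, and put
\[
v=c+U_{\mu'}*\vartheta-U_{\sigma_\Omega}+\delta w.
\]
The function $v$ is continuous. As $r\to0$, it tends to $u+\delta w$ in $L^1(\sigma)$. It is also at most $\delta w+o(1)$ uniformly on $\mathbb D$, because $u*\vartheta\le0$ and $U_{\sigma_\Omega}$ is continuous. We can therefore fix $r$ and $a\in(\delta/4,\delta/3)$ such that
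\[
v<a\ \text{ on }\mathbb D\setminus\operatorname{supp}w,\qquad
\sigma(\Omega\cap\{v\ge a\})\le2\eta,\qquad
\sigma(E\cap\{v\le2a\})\le2\eta,
\]
and such that $\{v=a\}$ and $\{v=2a\}$ are $\sigma$-null.

Partition the indices into $I$, $J_0$ and $J$ according to whether $v(\lambda_i)<a$, $a\le v(\lambda_i)\le2a$ or $v(\lambda_i)>2a$. The set $I$ has limit $\nu=\sigma_{\Omega'}$, where $\Omega'=\{v<a\}$. We have $\abs\nu=\sigma(\Omega)+O(\eta)$ and $\abs{J_0}=O(\eta n)$. The poles indexed by $J_0\cup J$ lie in the compact set $\operatorname{supp}w\subset\C_-$.

\emph{Choosing the new poles.} Put $b=1+1/p$. Up to an additive constant, $b(v+U_\nu)=U_{\mu''}-U_{\tau''}$, where
\[
\mu''=b\Bigl(\mu'*\vartheta+\frac{\delta(\Delta w)^+}{2\pi}+\sigma_{\Omega'\setminus\Omega}\Bigr),\qquad
\tau''=b\Bigl(\frac{\delta(\Delta w)^-}{2\pi}+\sigma_{\Omega\setminus\Omega'}\Bigr).
\]
Any mass at infinity is discarded here, as its potential is constant. Both measures are symmetric and have bounded densities. The measure $\mu''$ is carried by $\C_-$, and $\abs{\mu''}\le b\sigma(\Omega)+O(\eta)$ and $\abs{\tau''}=O(\eta)$.

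Draw $\lfloor n\abs{\mu''}/2\rfloor$ independent points from the normalization of $\mu''$, and let $\chi_1$ have these points and their conjugates as roots. Obtain $\varphi$ from $\tau''$ in the same way. The kernel of the potential has bounded fourth moments, uniformly for $z\in\mathbb D$. Markov's inequality and a union bound over the $n$ plant poles give an outcome for which, after multiplying $\chi_1$ by a constant,
\begin{equation}\label{eq:ratio}
\abs{\chi_1(\lambda_l)/\varphi(\lambda_l)}=\exp\bigl(nb(v+U_\nu)(\lambda_l)+o(n)\bigr)\quad\text{uniformly in }l.
\end{equation}
The real polynomial $\chi_1$ is Hurwitz. We look for a controller $K=-\mathsf n^{\mathsf T}/\mathsf d$ and a closed-loop polynomial of the form
\[
\mathsf n=\pi_{J_0}\varphi\,\psi,\qquad
\chi=\pi_{J_0}^2\,\chi_1\,\pi_J\Bigl(1+\sum_{j\in J}\frac{e_j}{z-\lambda_j}\Bigr),
\]
with $\psi$ as in Lemma~\ref{lem:interp}(b). Both $\deg\mathsf n$ and $\deg\chi-n=\deg\chi_1-\abs I+\abs{J_0}$ are at most an integer $q=n(\sigma(\Omega)/p+O(\eta))$. Multiply $\chi_1$ by factors $1+z/n$ until $\deg\chi=n+q$. This preserves \eqref{eq:ratio}.

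\emph{Interpolation.} Suppose that $\chi(\lambda_l)=\pi_A'(\lambda_l)\,r_l^{\mathsf T}\mathsf n(\lambda_l)$ for every $l$. Then $\mathsf d=\chi/\pi_A-\mathsf n^{\mathsf T}P$ is a polynomial of degree $q$. The observer form of $K$ has order $q$, and its closed-loop polynomial is a constant multiple of $\chi$. For $l\in J_0$ both sides of the condition vanish. The other conditions read
\begin{align}
r_i^{\mathsf T}\psi(\lambda_i)&=\frac{\chi_1}{\varphi\,\pi_I'}(\lambda_i)\Bigl(1+\sum_{j\in J}\frac{e_j}{\lambda_i-\lambda_j}\Bigr),&&i\in I,\label{eq:I}\\
e_j&=\frac{\varphi\,\pi_I}{\chi_1}(\lambda_j)\;r_j^{\mathsf T}\psi(\lambda_j),&&j\in J.\label{eq:J}
\end{align}
By \eqref{eq:ratio} and Lemma~\ref{lem:interp}(a), the prefactor in \eqref{eq:I} has modulus at most $\Gamma_ie^{nba+o(n)}$, and that in \eqref{eq:J} has modulus at most $\Gamma_j^{-1}e^{-2nba+o(n)}$.

Given a conjugate-symmetric vector $e$, solve \eqref{eq:I} by Lemma~\ref{lem:interp}(b) and substitute the result into the right side of \eqref{eq:J}. This defines an affine map of $e$. By \eqref{eq:regular}, its constant and linear parts have norm at most $e^{-nba+o(n)}$. It therefore has an exponentially small fixed point. For this fixed point, $\abs{\sum_je_j/(z-\lambda_j)}<1$ on $\overline{\C_+}$. Hence $\chi$ is Hurwitz and $q^*\le q$. The constants in $O(\eta)$ are absolute, so a small enough $\eta$ proves the claim.
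\end{proof}

\subsection{The lower bound}
Theorem~\ref{thm:local} allows the controller to have more poles than the local count requires. We show that such poles bring no saving, by exchanging them for a larger relocated set.

\begin{proposition}[Necessity]\label{prop:nec}
Let Assumption~\ref{ass:plant} hold and let $\epsilon>0$. With high probability, $q^*\ge(\alpha(\sigma)/\kappa-\epsilon)n$.
\end{proposition}
\begin{proof}
Suppose not. Then $\epsilon<\alpha(\sigma)/\kappa$. By Proposition~\ref{prop:tame}, along a subsequence there is a tame stabilizing controller of order $\lfloor(\alpha(\sigma)/\kappa-\epsilon)n\rfloor$ with probability bounded away from zero. A diagonal choice over $\eta$ gives a sequence of such plants and controllers to which Theorem~\ref{thm:local} applies. The limits are symmetric, $\mu$ is carried by $\overline{\C_-}\cup\{\infty\}$, and
\[
\abs\mu=1+\abs\tau,\qquad \kappa\abs\tau<\alpha(\sigma)\le1.
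\]
Part (b) of that theorem rules out $u\equiv-\infty$. Put $E=\C\setminus\Omega$, $b=1+1/\kappa$, and
\[
\mu'=(\mu-\sigma_E)/b,\qquad \tau'=(\tau-\sigma_\Omega/\kappa)/b.
\]
These measures are positive by Lemma~\ref{lem:contact} and Theorem~\ref{thm:local}(b). They satisfy
\begin{equation}\label{eq:reduced}
(u-c)/b=U_{\mu'}-U_{\sigma_\Omega}-U_{\tau'},\qquad
\abs{\mu'}=\sigma(\Omega)+\abs{\tau'}\le\kappa\abs\tau<\alpha(\sigma).
\end{equation}
In particular $\abs{\tau'}<\sigma(E)$.

We claim that there is a symmetric measure $0\le\nu\le\sigma_E$ with $\abs\nu=\abs{\tau'}$ such that $\Phi=U_\nu-U_{\tau'}$ equals its infimum over $\C$ almost everywhere with respect to $\sigma_E-\nu$. This is clear if $\tau'=0$. Otherwise, maximize $\int(U_\nu-2U_{\tau'})\,d\nu$ over all symmetric $0\le\nu\le\sigma_E$ of the given mass. Their densities with respect to $\sigma$ form a weakly compact subset of $L^2(\sigma)$. The functional is weakly continuous there, because the logarithmic kernel is square integrable. So a maximizer exists. The first variation is $2\Phi$, so there is a real number $a$ such that
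\[
\Phi\ge a\quad\nu\text{-a.e.},\qquad \Phi\le a\quad(\sigma_E-\nu)\text{-a.e.}
\]
It remains to show that $\Phi\ge a$ everywhere. Take compact sets $\cK\subset\{\Phi\ge a\}$ with $\nu(\cK)\to\abs\nu$, and let $\nu'$ be $\nu_\cK$ rescaled to mass $\abs\nu$. Then $U_{\nu'}\to U_\nu$ locally uniformly. The function $U_{\tau'}-U_{\nu'}$ is upper semicontinuous, is subharmonic off $\cK$, and is bounded above near infinity. On $\cK$ it is at most $-a+o(1)$. By the maximum principle the same bound holds on $\C$. This proves the claim.

Now $\tilde\mu=\mu'+\sigma_E-\nu$ belongs to $\mathcal M$, and \eqref{eq:reduced} gives
\[
U_{\tilde\mu}-U_\sigma=(u-c)/b-\Phi\le-c/b-a
\]
almost everywhere. The bound holds everywhere, since $U_{\tilde\mu}$ is subharmonic and $U_\sigma$ is continuous. It is attained almost everywhere with respect to $\sigma_E-\nu$. Hence $\sigma(E(\tilde\mu))\ge\sigma(E)-\abs{\tau'}$, so $\alpha(\sigma)\le\sigma(\Omega)+\abs{\tau'}$. This contradicts \eqref{eq:reduced}.
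\end{proof}

\subsection{The main result}
\begin{theorem}[Least stabilizing order]\label{thm:main}
Fix $m,p\ge1$ and $\epsilon>0$, and let Assumption~\ref{ass:plant} hold. With high probability,
\[
\frac{\alpha(\sigma)}{m+p-1}-\epsilon\ \le\ \frac{q^*}{n}\ \le\
\min\Bigl\{\frac{\alpha(\sigma)}{\max\{m,p\}},\ \frac1{m+p-1}\Bigr\}+\epsilon.
\]
In particular, if $\min\{m,p\}=1$ or $\alpha(\sigma)=1$, then $q^*/n\to\alpha(\sigma)/(m+p-1)$ in probability.
\end{theorem}
\begin{proof}
Assume $m\le p$. The lower bound is Proposition~\ref{prop:nec}. The first upper bound is Proposition~\ref{prop:suff}, applied to the first input alone. For the second, Rosenthal and Wang~\cite{RW:96} prove that the poles of a generic real plant can be assigned arbitrarily by a real controller of order $q$ if
\[
q(m+p-1)+mp-\min\{r_m(p-1),r_p(m-1)\}>n,
\]
where $r_m,r_p$ are the remainders of $q$ modulo $m,p$. This holds for $q=\lceil n/\kappa\rceil$. Our plants have a density, so they are generic almost surely.
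\end{proof}

\begin{corollary}[Gaussian plants]\label{cor:gauss}
Fix $m,p$ and $\beta\in[-1,1]$. Let $(A,B,C)=(G_A-\beta I,G_B,G_C)$, and let $n_u$ be the number of eigenvalues of $A$ in $\C_+$. With high probability,
\[
q^*\ge\frac{\min\{n,2n_u\}}{m+p-1}-o(n).
\]
Equality holds up to $o(n)$ if $\min\{m,p\}=1$ or $\beta\le0$.
\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:main} with Proposition~\ref{prop:mirror}(ii) and $n_u/n\to\sigma(\C_+)$.
\end{proof}

\section{Concluding remarks}
For single-input or single-output plants satisfying Assumption~\ref{ass:plant}, the least stabilizing order is determined to leading order by the open-loop spectrum and the number of channels. The nominal input and output matrices play no role, although the perturbation may be as small as any fixed negative power of $n$. Counting unstable poles does not give the right answer. In the Gaussian model with $\beta\ge0$, the stable modes double the order that pole placement for the unstable part alone would require.

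Three questions are left open. The first concerns $\min\{m,p\}\ge2$ and $0<\alpha(\sigma)<1$, where our bounds differ by a factor of at most $(m+p-1)/\max\{m,p\}<2$. We expect the lower bound to be sharp, but have not proved it. The second is the size of the $o(n)$ term, on which the compactness argument gives no information. The third concerns spectra that concentrate on curves, as for lightly damped structures. Lemma~\ref{lem:contact} uses a planar density, so it does not cover them.

\appendices
\section{Residues of a determinant}\label{app:res}
\begin{proof}[Proof of Lemma~\ref{lem:res}]
For a real monic polynomial $\pi$ of degree $N$ with roots $\zeta_i$, put $V(\pi)=\prod_{i<l}\abs{\zeta_i-\zeta_l}$. Let $d\pi$ be Lebesgue measure on the coefficients. We omit factors $2^{O(N)}$ from all Jacobians; these arise from conjugate pairs. With this convention, $d\pi=V(\pi)\,d\zeta$.

\emph{One rank-one update.} Let $M$ be a real $N\times N$ matrix with $\norm M\le e^n$ and characteristic polynomial $\pi$, where $V(\pi)\ge e^{-n^4}$. Let $\mathbf b$ be a column and $\mathbf c$ a row, with entries bounded by $n^c$. Let $\pi^+$ be the characteristic polynomial of $M-\mathbf{bc}/t$. We claim that, after a set of $(\mathbf b,\mathbf c)$ of volume at most $e^{-n^6}$ is discarded, the image of Lebesgue measure under $(\mathbf b,\mathbf c)\mapsto\pi^+$ is at most
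\begin{equation}\label{eq:step}
n^{O(n)}\,t^N\,V(\pi)^{-1}\,d\pi^+.
\end{equation}

Let $Y$ be a matrix of unit eigenvectors of $M$, chosen compatibly with conjugation. Put $x=Y^{-1}\mathbf b$ and $y=\mathbf cY$. This change of variables preserves volume. The norms of the rows of $Y^{-1}$ equal those of the spectral projectors $\prod_{l\ne i}(M-\zeta_lI)/\pi'(\zeta_i)$, so $\abs{x_i},\abs{y_i}\le e^{n^5}$. Discard the set on which some $\abs{x_i}\le e^{-n^7}$. Its volume is at most $e^{-n^6}$.

On the rest, put $r_i=x_iy_i$. Then $dx\,dy=dx\,dr/\prod_i\abs{x_i}$, and $\int dx/\prod_i\abs{x_i}\le n^{O(n)}$. So the image measure of $r$ has density at most $n^{O(n)}$. The determinant formula for a rank-one update gives $\pi^+(\zeta_i)=\pi'(\zeta_i)r_i/t$. Evaluation at the points $\zeta_i$ has Jacobian $V(\pi)$, and $\prod_i\abs{\pi'(\zeta_i)}=V(\pi)^2$. Hence $dr=t^NV(\pi)^{-1}d\pi^+$, which proves \eqref{eq:step}.

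\emph{Iteration.} Let $\mathbf b_l$ be the columns of $\hat B$ and $\mathbf c_l$ the rows of $\hat C$. Let $\pi_l$ be the characteristic polynomial of $M_l=\hat A-t^{-1}\sum_{j\le l}\mathbf b_j\mathbf c_j$. By hypothesis, $V(\pi_0)\ge t^{N^2}\ge e^{-n^3}$. All but $m$ singular values of $M_l$ are at most $n^c$, and the others are at most $n^{O(1)}/t$. By Weyl's product inequality, $\pi_l$ lies in the set $\mathcal P$ of polynomials with $\prod_i\max\{1,\abs{\zeta_i}\}\le R$, for some $R=n^{O(n)}$. Summing over the possible numbers of real roots, we get
\begin{equation}\label{eq:mahler}
\int_{\mathcal P}\frac{d\pi}{V(\pi)}\le R^2\sum\int\prod_i\max\{1,\abs{\zeta_i}\}^{-2}\,d\zeta\le n^{O(n)}.
\end{equation}

We show by induction that, after a set of volume at most $e^{-n^4+O(n^3)}$ is discarded, the image measure of $\pi_l$ is at most
\[
n^{O(n)}\,t^{lN}\,V(\pi_0)^{-1}\,d\pi_l.
\]
For $l=1$ this is \eqref{eq:step}. If it holds for $l$, then by \eqref{eq:mahler} the set on which $V(\pi_l)<e^{-n^4}$ has volume at most $e^{-n^4+O(n^3)}$, and we discard it. Apply \eqref{eq:step} with $M=M_l$, and integrate over $\pi_l$ using \eqref{eq:mahler}. This gives the statement for $l+1$.

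Finally, the determinant in the lemma equals $t^m\pi_m/\pi_0$. Its residues are $t^m\pi_m(\zeta)/\pi_0'(\zeta)$ at the roots $\zeta$ of $\pi_0$, so $d\rho=t^{mN}V(\pi_0)^{-1}d\pi_m$. The case $l=m$ is therefore the assertion.
\end{proof}

\section{Estimates for interpolation}\label{app:interp}
\begin{proof}[Proof of Lemma~\ref{lem:interp}]
(a) For the truncated kernel $\log\max\{\abs{z-\zeta},r\}$, weak convergence gives uniform convergence of the potentials on $\mathbb D$. By \eqref{eq:disc} and \eqref{eq:regular}, truncation changes $\frac1n\sum_{i\in I\setminus\{l\}}\log\abs{\lambda_l-\lambda_i}$ by at most
\[
\int_{n^{-c}}^r\sigma_n(D(\lambda_l,x))\,\frac{dx}x=O(r^2)+o(1).
\]
It changes $U_\nu$ by $O(r^2)$, since $\nu\le\sigma$. Let $r\to0$.

(b) Since $\norm{v_i}=1\le\norm{w_i}$, the Gaussian small-ball bound shows that, with high probability, all $\abs{w_iB}$ and $\norm{r_i}$ lie between $n^{-O(1)}$ and $n^{O(1)}$. We condition on $B$. Split $I$ into symmetric classes $I_1,\dots,I_p$, each with limit $\nu/p$. To do so, take a grid whose mesh tends slowly to zero, and distribute the conjugate pairs and the real poles of each cell evenly among the classes. For $i\in I_k$, put $k(i)=k$ and $L_i=\pi_{I_k}/(z-\lambda_i)$. By (a) and \eqref{eq:regular},
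\begin{equation}\label{eq:lagr}
\abs{L_i(\lambda_i)}=e^{o(n)}\Gamma_i,\qquad \abs{L_i(\lambda_l)}\le e^{o(n)}\Gamma_l\quad(l\le n).
\end{equation}
For the vector $\psi$ with components $\psi_k=\sum_{l\in I_k}x_lL_l$, the interpolation conditions are $Tx=g$, where
\[
T_{il}=(r_i)_{k(l)}\,L_l(\lambda_i)/\Gamma_i,\qquad \norm T\le e^{o(n)}.
\]

\emph{The determinant.} By symmetry, $\det T$ is a real polynomial of degree $\abs I$ in the entries of $C$. The variable $(r_i)_{k(i)}$ occurs only in $T_{ii}$, since $L_l(\lambda_i)=0$ for the other $l\in I_{k(i)}$. Differentiating once in each of these variables gives the constant $\prod_iL_i(\lambda_i)/\Gamma_i$, whose modulus is $e^{o(n^2)}$. Differentiation in $(r_i)_k$ is differentiation of row $k$ of $C$ in the complex direction $w_i/(w_iB)$, which has norm at most $n^{O(1)}$. For a polynomial of degree at most $n$ in standard Gaussian variables, a derivative in a real unit direction increases the $L^2$ norm by a factor of at most $\sqrt n$. Hence $\norm{\det T}_{L^2}\ge e^{-o(n^2)}$.

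The Carbery--Wright inequality~\cite[Thm.~8]{CW:01} states that such a polynomial $F$ satisfies $\Pr(\abs F\le\epsilon\norm F_{L^2})=O(n\epsilon^{1/n})$. Taking $\epsilon=n^{-2n}$ gives $\abs{\det T}\ge e^{-o(n^2)}$ with high probability. Together with $\norm T\le e^{o(n)}$, this shows that the largest $N'=\abs I-o(n)$ singular values of $T$ are at least $e^{-o(n)}$.

Let $Y$ contain the corresponding left singular vectors, and choose $N'$ of its rows whose determinant has the largest modulus. By Cramer's rule, every row of $Y$ is a combination of the chosen rows with coefficients of modulus at most one. The chosen submatrix thus has least singular value at least $1/n$, and the same rows of $T$ have a right inverse of norm $e^{o(n)}$. Removing further rows preserves this property. So there is a symmetric set $I_0\subset I$ of size $o(n)$ such that the rows indexed by $I\setminus I_0$ have such a right inverse.

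\emph{The remaining conditions.} By (a) with limit zero, $\abs{\pi_{I_0}(\lambda_l)}=e^{o(n)}$ for $l\notin I_0$, and $\abs{\pi_{I_0}'(\lambda_i)}=e^{o(n)}$ for $i\in I_0$. The vector
\[
\psi^0(z)=\sum_{i\in I_0}\Gamma_ig_i\,\frac{\bar r_i}{\norm{r_i}^2}\,\frac{L_i(z)}{L_i(\lambda_i)}\,\frac{\pi_{I_0}(z)}{(z-\lambda_i)\pi_{I_0}'(\lambda_i)}
\]
meets the conditions on $I_0$, and satisfies the required bound by \eqref{eq:lagr}. Divide the remaining error at each $i\in I\setminus I_0$ by $\pi_{I_0}(\lambda_i)$, and interpolate these values by a vector $\psi^1$ using the right inverse. Then $\psi^0+\pi_{I_0}\psi^1$ meets all the conditions, with the stated degree and bound. The data are conjugate-symmetric, so we may replace its coefficients by their real parts.
\end{proof}

\end{document}
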